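# Polytopes in the cube $[0,3]^n$ with $k$-disjunctive rank $\Omega(n^2\log n/\log k)$ for all $2\le k\le 2^{(1-\epsilon)n}$

Claude

*Autonomous unpublished manuscript*

## Abstract

For every $\epsilon\in(0,1)$ and all large $n$ we construct a polytope $P\subseteq[0,3]^n$ with the following property. If $2\le k\le 2^{(1-\epsilon)n}$ and each round adds all cuts from all disjunctions with $k$ convex terms, then $P$ needs $\Omega_\epsilon(n^2\log n/\log k)$ rounds to reach its integer hull. The bound is tight up to a constant factor for constant $k$ and for exponential $k$, and up to a factor $O(\log n)$ in between. In particular, the largest split rank in $[0,u]^n$ is $\Theta(n^2\log n)$ for every fixed integer $u\ge3$, whereas it is $n$ for $u=1$. We also give polytopes in $[0,2]^n$ with $2n+1$ inequalities and split rank $\Omega(n^2)$.

## 1 Introduction

The rank of a polytope is the number of rounds of cutting planes needed to reach its integer hull. For the cuts of Gomory [16] and Chvátal [7], the worst case in the 0/1 cube is now known. Eisenbrand and Schulz [15] proved the upper bound $O(n^2\log n)$ and showed that the rank can exceed the dimension. Linear lower bounds with explicit constants were given by Pokutta and Stauffer [23] and by Kızılkale [20]. Rothvoß and Sanità [24] proved the lower bound $\Omega(n^2)$, and Del Pia [13] recently matched it.

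These examples are easy for the stronger cuts used in integer programming. By the sequential convexification theorem of Balas [5], $n$ rounds of split cuts suffice in the 0/1 cube. With $k$-term disjunctions, $\lceil n/\lfloor\log k\rfloor\rceil$ rounds suffice. A rank above the dimension has therefore been seen as a special feature of Gomory-Chvátal cuts and their close relatives (see Pokutta [22]). It is natural to ask whether stronger cuts always bring the rank down to $O(n)$ when the variables have a bounded range.

We show that they do not. Three values per variable already force a quadratic number of rounds of split cuts (Theorem 2). With four values, the rank is $\Omega_\epsilon(n^2\log n/\log k)$ even if every disjunction with $k\le2^{(1-\epsilon)n}$ convex terms is used in every round (Theorem 1). This covers multi-branch split cuts, cuts from lattice-free polyhedra, and cuts from branch-and-bound trees, as long as the number of terms, facets or leaves is at most $k$. The range of $k$ is nearly the largest possible, since Jörg [19] showed that one round suffices for rational polyhedra when $k=2^n$.

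Together with the upper bounds of Section 5, this gives the following worst-case ranks. The first row is known.

| cube | split cuts | $k=\lfloor 2^{\delta n}\rfloor$ terms, $0<\delta<1$ fixed |
|---|---|---|
| $[0,1]^n$ | $n$ | $O(1)$ |
| $[0,2]^n$ | $\Omega(n^2)$ and $O(n^2\log n)$ | $O(1)$ |
| $[0,u]^n$, $u\ge3$ fixed | $\Theta(n^2\log n)$ | $\Theta(n\log n)$ |

We know of no earlier superlinear lower bound on the split rank in a cube of constant side. Cornuéjols and Li [11] gave a polytope of split rank $n$, and Dash and Dubey [12] obtained linear bounds for generalizations of split cuts. With a continuous variable the rank can be infinite. This was shown by Cook, Kannan and Schrijver [10] for splits and by Jörg [19] for exponentially many terms. The pure integer version of the example in [10] has split rank $\Omega(\log h)$, but it needs a variable of range $h$ [9]. In the other direction, Bhardwaj and Narayanan [6] recently gave a polynomial upper bound on the split rank.

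Our starting point is the method of [20]. There the integer hull lies in a hyperplane, and the center of the cube survives for a long time because the polytope contains a certain integer-free polytope $B_n$. After that, a segment from the center to the hyperplane has to be removed piece by piece. The two delays are added. We arrange for every piece to restore a fresh integer-free polytope, so that the two delays are multiplied.

## 2 Preliminaries

We write $\mathbf 1$ for the all-ones vector, $e_i$ for the unit vectors, $\log$ for the logarithm to base 2, and $H$ for the binary entropy function. For a compact convex set $K\subseteq\mathbb R^n$ let $K_I=\operatorname{conv}(K\cap\mathbb Z^n)$.

A *$k$-term disjunction* is a family of closed convex sets $D_1,\dots,D_k$, possibly empty, whose union contains $\mathbb Z^n$. For $k\ge 2$ the *$k$-disjunctive closure* of $K$ is

$$\Gamma_k(K)=\bigcap_{D_1,\dots,D_k}\operatorname{conv}\Big(\bigcup_{j=1}^k (K\cap D_j)\Big),\tag{1}$$

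where the intersection runs over all $k$-term disjunctions. The *split closure* uses only the disjunctions $\{\pi\cdot x\le\beta\}$, $\{\pi\cdot x\ge\beta+1\}$ with $\pi\in\mathbb Z^n$ and $\beta\in\mathbb Z$. The *Gomory-Chvátal closure* is defined by the inequalities $c\cdot x\le\lfloor\max_{y\in K}c\cdot y\rfloor$ for $c\in\mathbb Z^n$. Each of these three sets is contained in the next.

The *rank* of $K$ for a closure $\Gamma$ is the least $t$ with $\Gamma^t(K)=K_I$. We write $\operatorname{rank}_k$ for the rank for $\Gamma_k$. It is at most the split rank, which is at most the Gomory-Chvátal rank. Integer translations preserve these ranks, so we may work in $[-1,2]^n$ and $[-1,1]^n$ in place of $[0,3]^n$ and $[0,2]^n$.

**Lemma 1.** *The operator $\Gamma=\Gamma_k$ has the following properties.*

1. *$\Gamma(K)$ is compact and convex, and $K_I\subseteq\Gamma(K)\subseteq K$.*
2. *If $G\subseteq K$, then $\Gamma(G)\subseteq\Gamma(K)$.*
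3. *If $w$ is an integer vector, then $\Gamma(G)\times\{w\}\subseteq\Gamma(G\times\{w\})$.*

*Proof.* The first two follow directly from (1). For the third, the slices $\{x:(x,w)\in D_j\}$ of a $k$-term disjunction again form a $k$-term disjunction. □

For $0<d\le m/2$ define

$$B_m(d)=\{x\in[0,1]^m:\ \|x-\tfrac12\mathbf 1\|_1\le m/2-d\}.\tag{2}$$

The condition in (2) is equivalent to $\sum_i\min(x_i,1-x_i)\ge d$. These polytopes have no integer points. The case $d=1/2$ is due to Chvátal, Cook and Hartmann [8], and the case $d=1$ is the one used in [20].

We also need $N$ numbers that have many consecutive powers of two among their subset sums. This question goes back to Moulton [21], and we claim no novelty for the next lemma. The proof uses characters in the manner of Håstad [18] and Alon and Vũ [3]; see also Alon [2].

**Lemma 2.** *For every large $N$ there are $c\in\mathbb Q^N$, an integer $J\ge\frac1{100}N\log N$, and $w_0,\dots,w_J\in\{0,1\}^N$ such that $c\cdot w_j=2^{-j}$ for all $j$.*

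*Proof.* Let $d=\lfloor\log N\rfloor-1$ and $t=\lfloor d/10\rfloor$. Let $\mathcal A=\{a_0,\dots,a_{M-1}\}$ be the set of vectors in $\mathbb F_2^d$ with Hamming weight in $[0.45d,0.55d]$. Chebyshev's inequality gives $M\ge2^{d-1}>N/8$.

Fix $a\in\mathcal A$ of weight $\ell$. Consider the subspaces whose vectors are supported in the support of $a$ and whose nonzero vectors have weight greater than $d/10$. Let $U_a$ be a maximal one. By maximality, each of the $2^\ell$ vectors supported in the support of $a$ is within distance $d/10\le2\ell/9$ of $U_a$. Hence $|U_a|\,2^{H(2/9)\ell}\ge2^\ell$. Since $H(2/9)<0.77$, we get $\dim U_a\ge0.23\cdot0.45d\ge t$. For nonzero $v\in U_a$ the weight of $a+v$ is less than $0.55d-0.1d$, so

$$(a+U_a)\cap\mathcal A=\{a\}.\tag{3}$$

The characters $\chi_a(y)=(-1)^{a\cdot y}$ are orthogonal vectors in $\mathbb R^{2^d}$ of squared length $2^d$. Put

$$\gamma=2^{-d}\sum_{i=0}^{M-1}2^{-it}\chi_{a_i}.$$

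For $j=it+l$ with $0\le i<M$ and $0\le l<t$, choose an $l$-dimensional subspace $U\subseteq U_{a_i}$ and let $f_j=2^{-l}\sum_{v\in U}\chi_{a_i+v}$. This is $\chi_{a_i}$ times the indicator function of $U^\perp$, so its entries lie in $\{0,\pm1\}$. By (3), $\gamma\cdot f_j=2^{-l}2^{-it}=2^{-j}$.

Let $c=(\gamma,-\gamma)$ and let $w_j=(f_j^+,f_j^-)$ consist of the positive and negative parts of $f_j$. These vectors have $2^{d+1}\le N$ coordinates, and we pad them with zeros. Finally, $J=Mt-1\ge\frac1{100}N\log N$ for large $N$. □

## 3 Polytopes in a cube of side three with rank $\Omega(n^2\log n/\log k)$

### 3.1 Definition of $P$

Let $m$ be even, let $N$ be large, and put $n=m+1+N$. We write points as $(x,s,w)\in\mathbb R^m\times\mathbb R\times\mathbb R^N$. The polytope

$$C=\{g\in[-1,1]^m:\ \|g\|_1\le m/2\}$$

is integral, since its part in each orthant is a reflection of $\{g\in[0,1]^m:\sum_i g_i\le m/2\}$. Hence the prism

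$$Q=\operatorname{conv}\big((C\times\{-1\})\cup((\mathbf 1+C)\times\{1\})\big)=\Big\{(x,s):\ |s|\le1,\ x-\tfrac{1+s}2\mathbf 1\in C\Big\}$$

is integral. Its center $o=(\frac12\mathbf 1,0)$ is an interior point. Take $c,w_0,\dots,w_J$ from Lemma 2 and let

$$W=\operatorname{conv}\{w\in\{-1,0,1,2\}^N:\ c\cdot w=0\}.$$

Our polytope is

$$P=P_{m,N}=\operatorname{conv}\big((Q\times W)\cup\{(o,w_0)\}\big)\subseteq[-1,2]^n.\tag{4}$$

It is a pyramid with a half-integral apex over an integral base in the hyperplane $c\cdot w=0$. Pyramids over lattice-free bases come from [10], and a polytope similar to $Q$ appears in [19, Theorem 6].

### 3.2 Analysis

**Lemma 3.** *$P_I=Q\times W$.*

*Proof.* If a point $(x,s,w)$ of $P$ is not in the base, then $(x,s)$ lies in the interior of $Q$. An integer point in the interior of $Q$ would have $s=0$ and $\|x-\frac12\mathbf 1\|_1<m/2$, which is impossible. The base is integral. □

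The next lemma shows that one surviving point restores a whole copy of the polytope (2) closer to the hyperplane.

**Lemma 4.** *Let $K$ be a convex set containing $P_I$ and $(o,w_j)$. If $r\ge1$ and $j+r\le J$, then*

$$K\supseteq B_m(2^{-r-1}m)\times\{(0,w_{j+r})\}.$$

*Proof.* We show by induction on $i\le r$ that

$$K\supseteq\big(2^{-i}o+(1-2^{-i})Q\big)\times\{w_{j+i}\}.\tag{5}$$

The case $i=0$ is the hypothesis. For $i<r$, the vector $w=2w_{j+i+1}-w_{j+i}$ has entries in $\{-1,0,1,2\}$ and satisfies $c\cdot w=0$. So $K\supseteq Q\times\{w\}$. Taking midpoints between this set and the set in (5) gives (5) for $i+1$.

For $i=r$ and $s=0$, the $x$-part of the set in (5) is $\frac12\mathbf 1+(1-2^{-r})C$. Every $x\in B_m(2^{-r-1}m)$ belongs to it, because $\|x-\frac12\mathbf 1\|_\infty\le\frac12\le1-2^{-r}$ and $\|x-\frac12\mathbf 1\|_1\le(1-2^{-r})m/2$. □

**Lemma 5.** *Let $\Gamma$ be any operator with the three properties of Lemma 1. If $r\ge 1$ and $\frac12\mathbf 1\in\Gamma^T(B_m(2^{-r-1}m))$, then the rank of $P$ for $\Gamma$ is greater than $T\lfloor J/r\rfloor$.*

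*Proof.* Suppose that $(o,w_j)\in\Gamma^t(P)$ and $j+r\le J$. By property 1, Lemma 4 applies to $K=\Gamma^t(P)$. The vector $(0,w_{j+r})$ is integral, so properties 2 and 3 give

$$\Gamma^{t+T}(P)\supseteq\Gamma^T\big(B_m(2^{-r-1}m)\big)\times\{(0,w_{j+r})\}\ni(o,w_{j+r}).$$

Starting from the apex, we obtain $(o,w_{ir})\in\Gamma^{iT}(P)$ for all $i\le\lfloor J/r\rfloor$. None of these points lies in $P_I$, since $c\cdot w_{ir}>0$. □

It remains to estimate $T$ for $\Gamma_k$. We first show that every point of the cube is close to some term of a disjunction, with almost no displacement in the radial direction. The proof uses pipage rounding [1] with a concave estimator, as in [17].

**Lemma 6.** *Let $D_1,\dots,D_k$ be convex sets covering $\{-1,1\}^m$, and let $x\in[-1,1]^m$. Then some $D_j$ contains a point $y\in[-1,1]^m$ such that $y_i=x_i$ whenever $|x_i|=1$, and*

$$|x\cdot(y-x)|\le2,\qquad\|y-x\|_2^2\le4\ln k.$$

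*Proof.* We round $x$ to a random vertex $X$. While the current point has two coordinates in $(-1,1)$, choose a nonzero direction supported on these two coordinates and orthogonal to the original vector $x$. The line in this direction meets the cube in a segment. Move to one of its endpoints, with the probabilities that preserve the mean. Each step sends at least one more coordinate to $\pm1$. If a single coordinate in $(-1,1)$ remains, round it to $\pm1$, again preserving the mean.

Only this last step can change the inner product with $x$. Hence $|x\cdot(X-x)|\le2$ always holds. Also $X_i=x_i$ whenever $|x_i|=1$.

For $b\in\mathbb R^m$ consider the function

$$F_b(z)=\prod_{i=1}^m(\cosh 2b_i+z_i\sinh 2b_i)^{1/2}$$

on the cube. On a segment along which at most two coordinates vary, $F_b$ is a constant times the geometric mean of two positive affine functions. It is therefore concave there, and so $\mathbb E\,F_b(X)\le F_b(x)$. At a vertex we have $F_b(X)=\exp(b\cdot X)$. Hoeffding's lemma gives $\cosh t+x_i\sinh t\le\exp(tx_i+t^2/2)$. Therefore

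$$\mathbb E\exp\big(b\cdot(X-x)\big)\le\exp(\|b\|_2^2)\qquad\text{for all }b.$$

Choose $j$ with $\Pr[X\in D_j]\ge1/k$, and let $y=\mathbb E[X\mid X\in D_j]$. By convexity $y$ lies in $D_j$ and in the cube, and it inherits the two properties of $X$ noted above. Jensen's inequality gives $\exp(b\cdot(y-x))\le k\exp(\|b\|_2^2)$. Taking $b=(y-x)/2$ yields $\|y-x\|_2^2\le4\ln k$. □

**Lemma 7.** *For $T=\lfloor m/(32+16\ln k)\rfloor$ we have $\frac12\mathbf 1\in\Gamma_k^T(B_m(m/4))$.*

*Proof.* Use the coordinates $2x-\mathbf 1$. Then the terms of a disjunction cover $\{-1,1\}^m$, the center is $0$, and $B_m(m/4)$ becomes $\{x\in[-1,1]^m:\|x\|_1\le m/2\}$. For $\rho\ge0$ let

$$G(\rho)=\{x\in[-1,1]^m:\ \|x\|_2^2\le\rho\}.$$

By the Cauchy-Schwarz inequality, $G(m/4)$ is contained in $B_m(m/4)$. So it suffices to prove $G(\rho)\subseteq\Gamma_k(G(\rho+\eta))$ for $\eta=8+4\ln k$.

Fix a disjunction and a vector $a\in\mathbb R^m$. By the separation theorem, it is enough to find a point $y\in G(\rho+\eta)$ in one of the terms such that $a\cdot y\ge a\cdot g$ for all $g\in G(\rho)$.

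If $a$ has at most $\rho+4$ nonzero entries, let $x_i=\operatorname{sign}(a_i)\in\{0,\pm1\}$. Otherwise let $x_i$ be the point of $[-1,1]$ nearest to $\lambda a_i$, where $\lambda>0$ is chosen by continuity so that $\|x\|_2^2=\rho+4$. In both cases take $y$ from Lemma 6. Then

$$\|y\|_2^2=\|x\|_2^2+2x\cdot(y-x)+\|y-x\|_2^2\le\rho+\eta.$$

In the first case $a\cdot y=\|a\|_1$, and we are done.

In the second case each coordinate satisfies $x_i=\lambda a_i$ or $y_i=x_i$. Hence $\lambda a\cdot(y-x)=x\cdot(y-x)\ge-2$. For $g\in G(\rho)$ we have $(\lambda a_i-x_i)(g_i-x_i)\le0$ for every $i$, so

$$\lambda a\cdot(g-x)\le x\cdot(g-x)\le\tfrac12\big(\|g\|_2^2-\|x\|_2^2\big)\le-2.$$

Thus $a\cdot y\ge a\cdot g$. □

Lemma 7 says nothing when $k$ is close to $2^m$. In that range one round of survival is enough. It follows from a counting argument similar to those used for branch-and-bound trees in [14].

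**Lemma 8.** *If $0<\beta\le\frac12$ and $\log k\le(1-H(\beta))m-1$, then $\frac12\mathbf 1\in\Gamma_k(B_m(\beta m))$.*

*Proof.* Fix a disjunction and $a\in\mathbb R^m$. At least $2^{m-1}$ points $v\in\{0,1\}^m$ satisfy $a\cdot v\ge a\cdot\frac12\mathbf 1$. Some term contains a set $V$ of at least $2^{m-1}/k\ge2^{H(\beta)m}$ of them. The barycenter $y$ of $V$ lies in that term and satisfies $a\cdot y\ge a\cdot\frac12\mathbf 1$. Subadditivity and concavity of entropy give

$$H(\beta)m\le\log|V|\le\sum_iH(y_i)\le m\,H\Big(\frac1m\sum_i\min(y_i,1-y_i)\Big).$$

Since $H$ is strictly increasing on $[0,\frac12]$, we get $y\in B_m(\beta m)$. The separation theorem finishes the proof. □

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ such that the following holds for all large $n$. There is a polytope $P\subseteq[0,3]^n$, the convex hull of one half-integral point and an integral polytope lying in a hyperplane, with*

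$$\operatorname{rank}_k(P)\ge c_\epsilon\,\frac{n^2\log n}{\log k}\qquad\text{for every }2\le k\le2^{(1-\epsilon)n}.$$

*Proof.* Let $m$ be the largest even integer not exceeding $(1-\epsilon/2)n$, and let $N=n-m-1$. For large $n$ we have $m\ge n/3$ and $N\ge\epsilon n/3$. Take the translate of $P_{m,N}$ by $\mathbf 1$.

Choose $r\ge1$, depending only on $\epsilon$, such that $\beta=2^{-r-1}$ satisfies $H(\beta)\le\epsilon/4$. For large $n$,

$$(1-H(\beta))m-1\ge(1-3\epsilon/4)n-3\ge\log k.$$

So Lemma 8 applies to $B_m(\beta m)$. The conclusion of Lemma 7 also holds for this polytope, because it contains $B_m(m/4)$. Hence the hypothesis of Lemma 5 holds with

$$T=\max\Big\{1,\Big\lfloor\frac m{32+16\ln k}\Big\rfloor\Big\}\ge\frac m{96\log k}.$$

We conclude that $\operatorname{rank}_k(P)>T\lfloor J/r\rfloor$, where $J\ge\frac1{100}N\log N$. □

### 3.3 Discussion

The argument never examines how a disjunction depends on $w$. The surviving points always have integral $w$, and the move from $w_j$ to $w_{j+1}$ uses convexity alone. This move is impossible in the 0/1 cube, where no integer point is the midpoint of two other points of the cube. Since Lemma 5 uses only the properties in Lemma 1, any operator with these properties that keeps the center of $B_m(m/4)$ for a single round has rank $\Omega(N\log N)$ on $P_{m,N}$.

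Theorem 1 also measures the value of binary extended formulations (see [4]). Write each variable of $P\subseteq[0,3]^n$ as $b+2b'$ with binary $b,b'$. The resulting polytope lies in $[0,1]^{2n}$, so its rank is at most $\lceil2n/\lfloor\log k\rfloor\rceil$ by [5]. For every $k$ in the range of the theorem, this substitution reduces the rank by a factor $\Omega_\epsilon(n\log n)$.

## 4 Polytopes in a cube of side two with split rank $\Omega(n^2)$

The polytopes of Section 3 have exponentially many facets and use four values per variable. For split cuts, three values and $2n+1$ inequalities already give quadratic rank. We adapt the random weights and binary bases that Rothvoß and Sanità [24] used for Gomory-Chvátal cuts. The new point is to let the segment end at an *integer* center of symmetry of the integer hull. Splits with small coefficients then make very little progress.

### 4.1 Definition of $R_n$

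For large $n$, let $m$ be the largest multiple of 8 with $9m/8+6\le n$. Put $L=2^{m/8}$ and $b=m/8+5$. Let $\operatorname{dist}(t)$ denote the distance from $t$ to the nearest integer.

**Lemma 9.** *There are multiples $\alpha_1,\dots,\alpha_m\in[0,1/m]$ of $2^{-b}$ such that $\sum_i\operatorname{dist}(p\alpha_i)\ge m/64$ for every integer $p$ with $m\le p\le L$.*

*Proof.* Choose the $\alpha_i$ independently and uniformly in $[0,1/m]$. Then $p\alpha_i$ is uniform on $[0,\ell]$ with $\ell=p/m\ge1$. So $\operatorname{dist}(p\alpha_i)\le1/16$ has probability at most $\lceil\ell\rceil/(8\ell)\le1/4$. By Hoeffding's inequality, this happens for more than $m/2$ indices with probability at most $\exp(-m/8)$.

Since $L\exp(-m/8)<1$, there is a choice for which every $p$ has at least $m/2$ indices with $\operatorname{dist}(p\alpha_i)>1/16$. Rounding $\alpha_i$ down to a multiple of $2^{-b}$ changes $p\alpha_i$ by at most $1/32$. □

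We name the first $1+m+b$ coordinates of $z\in\mathbb R^n$ as $x_0,x_1,\dots,x_m,y_1,\dots,y_b$, and write $e_0$ for the unit vector of $x_0$. Let

$$\varphi(z)=x_0+\sum_{i=1}^m\alpha_ix_i+\sum_{l=1}^b2^{-l}y_l,$$

$$R_n=\{z:\ \varphi(z)\ge0,\ \ \pm z_i+\varphi(z)\le1\text{ for every coordinate }i\}\subseteq[-1,1]^n.\tag{6}$$

An integer point of $R_n$ with $\varphi(z)>0$ would have all coordinates in $(-1,1)$. It would then be $0$, where $\varphi$ vanishes. So the set of integer points of $R_n$ is

$$S=\{z\in\{-1,0,1\}^n:\ \varphi(z)=0\}.$$

Note that $S=-S$ and $0\in S$.

### 4.2 Analysis

For $\pi\in\mathbb Z^n$ let $h(\pi)=\max_{z\in S}\pi\cdot z$, and let $\pi_0,\dots,\pi_m$ be the coefficients of $x_0,\dots,x_m$.

**Lemma 10.** *If $m\le\pi_0\le L$, then $h(\pi)\ge m/64$. If $0<\pi_0<m$, then $h(\pi)\ge1$.*

*Proof.* Let $\sigma\in\{-1,1\}^m$ and $t=\sum_i\alpha_i\sigma_i\in[-1,1]$. Let $U$ be uniform among the multiples of $2^{-b}$ in $[0,1)$. The fractional part $U'$ of $U+t$ has the same distribution.

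Define a random point $z$ as follows. Set $x_0=-\lfloor U+t\rfloor$ and $x_i=\sigma_i$ for $1\le i\le m$. Let $y_l$ be the $l$-th binary digit of $U$ minus that of $U'$, and set any remaining coordinates to zero. All entries lie in $\{0,\pm1\}$, and $\varphi(z)=-\lfloor U+t\rfloor+t+U-U'=0$. Thus $z\in S$.

We have $\mathbb E\,y=0$, and hence $\mathbb E\,x_0=-t$. Maximizing $\mathbb E\,\pi\cdot z$ over $\sigma$ gives

$$h(\pi)\ge\sum_{i=1}^m|\pi_i-\pi_0\alpha_i|\ge\sum_{i=1}^m\operatorname{dist}(\pi_0\alpha_i).$$

Lemma 9 now gives the first claim. If $0<\pi_0<m$, the first claim applies to $m\pi$, since $m^2\le L$ for large $m$. So $h(\pi)$ is positive, and it is an integer. □

**Lemma 11.** *Let $\theta=64/m\le\frac12$ and $m/L\le\tau\le1/m^2$. If a compact convex set $K$ contains $S$ and $\tau e_0$, then its split closure contains $z^*=(1-\theta)\tau e_0$.*

*Proof.* It suffices to consider a split with $\beta<\pi\cdot z^*<\beta+1$. Then $\pi_0\ne0$. After replacing $(\pi,\beta)$ by $(-\pi,-\beta-1)$ if necessary, we may assume $\pi_0>0$. Let $s\in S$ attain $h(\pi)$. There are three cases.

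Let $\pi_0>L$. The points $z^*\pm\theta\tau e_0$ lie between $0$ and $\tau e_0$, so they are in $K$. Since $\theta\tau\pi_0\ge1$, both satisfy the disjunction. Their midpoint is $z^*$.

Let $m\le\pi_0\le L$. The points $z^*\pm\theta s$ are convex combinations of $\tau e_0$ and $\pm s$, so they are in $K$. By Lemma 10 we have $\theta\,\pi\cdot s\ge1$, and again both satisfy the disjunction.

Let $0<\pi_0<m$. Then $0<\pi\cdot z^*<1/m$, so $\beta=0$. By Lemma 10, $\pi\cdot s\ge1$. The point

$$z'=\frac{(1-\theta)\tau e_0+\frac\theta2(-s)}{1-\theta/2}$$

is a convex combination of $\tau e_0$ and $-s$. It satisfies $\pi\cdot z'\le0$ because $\theta/2>1/m$. Finally, $z^*=\frac\theta2s+(1-\frac\theta2)z'$. □

**Theorem 2.** *For all large $n$ there is a polytope in $[0,2]^n$, defined by $2n+1$ inequalities with coefficients of $O(n)$ bits, whose split rank is at least $n^2/1300$.*

*Proof.* We have $m^{-2}e_0\in R_n$. By Lemma 11, the point $(1-\theta)^tm^{-2}e_0$ survives $t$ rounds whenever $(1-\theta)^tm^{-2}\ge m/L$. It is not in the integer hull, since $\varphi$ is positive there. As $1-\theta\ge4^{-\theta}$, the condition holds for all

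$$t\le\frac{m/8-3\log m}{2\theta}=(1-o(1))\frac{m^2}{1024}=(1-o(1))\frac{n^2}{1296}.$$

The translate $R_n+\mathbf 1$ is the required polytope. □

## 5 Upper bounds

Let $u$ be a positive integer, let $P\subseteq[0,u]^n$ be a polytope, and put $A=nu^2$. When $P_I\ne\emptyset$, write $h(c)=\max_{x\in P_I}c\cdot x$. The *gap* of $c$ over a set $K\supseteq P_I$ is $\max_{x\in K}c\cdot x-h(c)$.

A nonempty $P_I$ is described by inequalities $c\cdot x\le h(c)$ with $c\in\mathbb Z^n$ and $\|c\|_\infty\le\Delta:=(nu)^n$. This follows from Cramer's rule, since each normal can be chosen orthogonal to $n-1$ independent vectors that are differences of vertices or unit vectors. Once the gap of an integer vector is less than 1, one Gomory-Chvátal cut makes it zero.

For few terms we use the bit scaling of Eisenbrand and Schulz [15]. Their induction over the faces of the 0/1 cube is not available here, and a potential function takes its place. Let $P^t$ be the $t$-th Gomory-Chvátal closure of $P$.

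**Lemma 12.** *If $P_I=\emptyset$, then $P^{4A+1}=\emptyset$. Otherwise, if $c\in\mathbb Z^n$ has gap at most $3A$ over $P^t$, then it has gap at most $A$ over $P^{t+12A+1}$.*

*Proof.* Fix $c\in\mathbb Z^n$. For nonempty $P^t$ let $h_t(v)=\max_{x\in P^t}v\cdot x$, and define

$$M_t=\max_{w\in\mathbb Z^n}\Big(\lfloor h_t(c+w)\rfloor-\tfrac14\|w\|_2^2\Big).$$

The maximum is attained, lies in $\frac14\mathbb Z$, and is nonincreasing in $t$. Since $w\cdot x-\frac14\|w\|_2^2\le\|x\|_2^2\le A$ on the cube,

$$\lfloor h_t(c)\rfloor\le M_t\le h_t(c)+A.\tag{7}$$

Suppose that $P^{t+1}\neq\emptyset$ and $M_{t+1}=M_t$. Let $w$ attain $M_{t+1}$, put $v=c+w$, and let $x$ maximize $v\cdot x$ over $P^{t+1}$. The Gomory-Chvátal cuts with normals $v\pm e_i$ give

$$\pm x_i\le\lfloor h_t(v\pm e_i)\rfloor-\lfloor h_{t+1}(v)\rfloor\le\tfrac14\|w\pm e_i\|_2^2-\tfrac14\|w\|_2^2=\tfrac14(1\pm2w_i).$$

The two integers in the middle have sum at most $\frac12$, and hence at most $0$. So the first inequality is tight for both signs, and $x_i$ is an integer. This holds for every $i$. Thus $x\in P_I$, and

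$$M_t\le c\cdot x+w\cdot x-\tfrac14\|w\|_2^2\le h(c)+A.$$

If $P_I=\emptyset$, it follows that $M_t$ drops by at least $\frac14$ in every round that leaves a nonempty set. For $c=0$ we have $0\le M_t\le A$, which proves the first claim.

Otherwise $M_t$ drops by at least $\frac14$ per round as long as it exceeds $h(c)+A$. By (7), the hypothesis gives $M_t\le h(c)+4A$. Hence $M_{t+12A}\le h(c)+A$. One more round and (7) finish the proof. □

**Lemma 13.** *The Gomory-Chvátal rank of $P$, and hence its split rank, is $O(u^2n^2\log(nu))$ for $n\ge2$.*

*Proof.* We may assume $P_I\ne\emptyset$. We claim that after $j(12A+1)$ rounds every $c\in\mathbb Z^n$ with $\|c\|_\infty<2^j$ has gap at most $A$. This is clear for $j=0$.

If $\|c\|_\infty<2^{j+1}$, write $c=2c'+v$ with $c'\in\mathbb Z^n$, $\|c'\|_\infty<2^j$ and $v\in\{0,\pm1\}^n$. The function $v\cdot x$ varies by at most $nu$ on the cube. So after $j(12A+1)$ rounds the gap of $c$ is at most $2A+nu\le3A$, and Lemma 12 completes the induction.

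Take the least $j$ with $2^j>(A+1)\Delta$, and apply the claim to $(A+1)c$ for each normal $c$ in the description of $P_I$. Then $c$ has gap less than 1, and one more round gives $P_I$. □

For many terms we use the following disjunction $\mathcal D(p,r)$, where $p\in\mathbb Z^n$ and $1\le r\le n$. It has one term for each $v\in\mathbb Z^n$ with $\|v\|_1\le r$. If $\|v\|_1<r$, the term is the point $p+v$. If $\|v\|_1=r$, the term is

$$\{y:\ y_i-p_i\ge v_i\text{ when }v_i>0,\ \ y_i-p_i\le v_i\text{ when }v_i<0\}.\tag{8}$$

These sets cover $\mathbb Z^n$, and their number is at most $\binom{2n+r}r\le(9n/r)^r$.

**Lemma 14.** *If $1\le r\le n$ and $k\ge(9n/r)^r$, then $\operatorname{rank}_k(P)=O(u^2n^2\log(nu)/r)$ for $n\ge2$. If moreover $u\le2$, then $\operatorname{rank}_k(P)\le\lceil n/r\rceil$.*

*Proof.* Let $K\subseteq[0,u]^n$ be compact and convex, let $x\in\Gamma_k(K)$, and choose $p\in\mathbb Z^n$ with $\|x-p\|_\infty\le\frac12$. Every point $y$ of a term (8) satisfies

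$$\|y-x\|_2^2\ge\sum_{v_i\ne0}\big(|v_i|-\tfrac12\big)^2\ge r/4.$$

So $x$ is a convex combination of points of $K$, each of which is integral or at squared distance at least $r/4$ from $x$.

Let $T=\lceil8A/r\rceil$ and $x\in\Gamma_k^T(K)$. Repeating this decomposition, and staying put at integer points, gives a martingale $X_0=x,X_1,\dots,X_T$ with $X_i\in\Gamma_k^{T-i}(K)$. If $X_T$ is not integral, then all $T$ steps have squared length at least $r/4$. Martingale increments are orthogonal, so

$$A\ge\mathbb E\|X_T-X_0\|_2^2\ge\frac{Tr}4\Pr[X_T\notin\mathbb Z^n].$$

Thus $X_T$ is an integer point of $K$ with probability at least $\frac12$. If $P_I=\emptyset$, this shows that $\Gamma_k^T(P)=\emptyset$. Otherwise every $T$ rounds reduce every gap by at least half. The normals in the description of $P_I$ start with gap at most $nu\Delta$, so $O(T\log(nu\Delta))$ rounds suffice.

For the second claim, translate $P$ into $[-1,1]^n$. We show by induction on $t$ that $\Gamma_k^t(P)\cap F\subseteq P_I$ for every face $F$ of this cube with $\dim F\le tr$. For $t=0$ the face is an integer point.

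For $t\ge1$, apply $\mathcal D(0,r)$ to the free coordinates of $F$. A point of $\Gamma_k^t(P)\cap F$ is a convex combination of points of $\Gamma_k^{t-1}(P)$ in the terms. These points lie in $F$, because $F$ is a face. Each of them is integral or lies in a term (8). Such a term meets the cube only if the entries of $v$ are in $\{0,\pm1\}$, and then it fixes $r$ more coordinates at $\pm1$. The induction hypothesis applies to the resulting face. □

**Theorem 3.** *Fix a positive integer $u$. Every polytope $P\subseteq[0,u]^n$ has split rank $O(n^2\log n)$, and for $2\le k\le2^n$,*

$$\operatorname{rank}_k(P)=O\Big(\frac{n^2\log n}{\log k}\cdot\min\Big\{\log k,\ \log\frac{2n}{\log k}\Big\}\Big).$$

*Proof.* Lemma 13 gives the bound $O(n^2\log n)$ for the split rank and for every $k$. Let $\Lambda=\log(2n/\log k)\ge1$ and $r^*=\log k/(8\Lambda)$. If $r^*<1$, that bound already implies the claim.

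Otherwise let $r=\lfloor r^*\rfloor\ge r^*/2$. The function $r\log(9n/r)$ is increasing on $(0,n]$, so

$$r\log(9n/r)\le r^*(\log36+\log\Lambda+\Lambda)\le8\Lambda r^*=\log k.$$

Now Lemma 14 applies. □

Theorems 1 and 3 together give the following.

**Corollary 1.** *Fix an integer $u\ge3$ and $\epsilon\in(0,\frac12)$. Among polytopes in $[0,u]^n$:*

1. *the largest split rank is $\Theta(n^2\log n)$, and so is the largest value of $\operatorname{rank}_k$ for every fixed $k\ge2$;*
2. *for $2^{\epsilon n}\le k\le2^{(1-\epsilon)n}$, the largest value of $\operatorname{rank}_k$ is $\Theta(n\log n)$.*

For exponential $k$ we can take $r=\Omega(n)$ in Lemma 14, so every polytope in $[0,2]^n$ then has rank $O(1)$. Hence the cube $[0,3]^n$ in Theorem 1 cannot be replaced by $[0,2]^n$.

## 6 Conclusion

The linear rank of strong cutting planes in the 0/1 cube depends on the variables being binary. With three values the split rank can be quadratic. With four values, split cuts have the same worst-case order of rank as Gomory-Chvátal cuts, and disjunctions with $2^{(1-\epsilon)n}$ terms can still need a superlinear number of rounds. In both families the integer hull lies in a hyperplane, as in the search for high rank proposed in [20].

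Our bounds leave two logarithmic gaps. For intermediate $k$, Theorems 1 and 3 differ by the factor $\min\{\log k,\log(2n/\log k)\}$. For split cuts in $[0,2]^n$, Theorems 2 and 3 differ by a factor $\log n$.
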